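\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\PE}{P_{\mathcal{E}}}
\newcommand{\tX}{\widetilde X}
\newcommand{\op}{\mathrm{op}}

\title{\textbf{An exact selective test after $K$-means clustering}\\ \textbf{with power guarantees in high dimensions}}
\author{Claude}
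\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The selective tests of Chen and Witten and of Yun and He for differences between estimated clusters condition on every assignment made by Lloyd's algorithm. We show that these tests can miss real clusters however large the sample is. We also show that, when there are many features, this can be repaired without changing the clustering, the null hypothesis or the error guarantee. Our test freezes a random set of nearly tight assignment constraints and moves the cluster centers only in directions that these constraints barely feel. For isotropic Gaussian data with known variance, its p-value is exactly uniform given the whole run. A conservative version needs neither the variance nor a stronger null hypothesis. For $n$ observations with bounded means and $q=O(n)$ features, we prove a finite-sample power bound for runs of $O(\log n)$ steps that meet four regularity conditions, one of which requires stopping before convergence. We verify the conditions in two settings. The first is a symmetric two-component mixture with any fixed separation, random seeds, $(\log n)^{18}\le q\le n^{1/10}$, and between $C\log q$ and $c\log n$ steps. There the power of the existing test is asymptotically at most its level, while ours tends to one. The second has $K$ equal groups with a large fixed separation, a good initial partition, a fixed number of steps and $q$ proportional to $n$. There the global test of Yun and He is inconsistent and ours is consistent.
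\end{abstract}

\section{Introduction}

After running $K$-means clustering, an analyst often wants to know whether the estimated clusters differ in their means. The algorithm separates the sample means even in pure noise, so a test that ignores how the clusters were found is invalid. Selective inference \cite{FST} restores validity by conditioning on the selection event; see \cite{NPW} for a review. The analyst also needs the test to find real differences when there is plenty of data. This second requirement is the subject of the present work.

Selective tests for a pair of clusters were developed by Gao, Bien and Witten \cite{GBW} for hierarchical clustering and by Chen and Witten \cite{CW} for $K$-means clustering. Yun and He \cite{YH} extend the latter test to multiple pairs. These works assume independent observations
\begin{align}\label{eq:model}
X_i\sim\mathcal N(\mu_i,\sigma^2I_q),\qquad i=1,\dots,n,
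\end{align}
with unrestricted means. Let $\cC_1,\dots,\cC_K$ be the estimated clusters and let $\bar\mu_{\cC_k}$ be the average of $\mu_i$ over $\cC_k$. For a nonempty set $\cV$ of pairs, the null hypothesis of \cite{YH} is
\begin{align}\label{eq:null}
H_{0,\cV}:\ \bar\mu_{\cC_k}=\bar\mu_{\cC_{k'}}\quad\text{for all }(k,k')\in\cV .
\end{align}
As in \cite{LT}, all three tests fix the direction of the observed differences and refer their length to a truncated $\chi$ distribution. For unknown $\sigma$, the exact tests of \cite{YB,YH} use a stronger null hypothesis, under which all observations in a tested pair have the same mean.

Conditioning can leave very little information \cite{KL}, and two kinds of remedy are known. One adds noise before selection \cite{TT,LDWR}, which changes the clusters. The other conditions on less. For example, Chen and Gao \cite{CG} test the stronger null hypothesis by Markov chain sampling given only the returned clusters, and report gains in simulations. For grouped panel data, \cite{panel} averages over the direction and shows that the attainable power cannot decrease. We know of no earlier proof that an exact selective test of \eqref{eq:null} after an unperturbed run of $K$-means is consistent at a fixed separation.

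\subsection{Power of tests for multiple pairs of clusters}

The hypothesis \eqref{eq:null} has up to $q(K-1)$ degrees of freedom. Yun and He ask how the power of their joint test compares with that of a Bonferroni correction, and find in simulations that the joint test loses when the signal is strong. This suggests asking whether the degrees of freedom are being put to use. Once the direction is fixed, one observation near one cluster boundary can block the only motion that is left. With many degrees of freedom, one can steer around such observations. Our contributions are the following.

\begin{itemize}
\item We construct a randomized p-value for \eqref{eq:null} that is exactly uniform given every assignment made by the algorithm, for all $n,q,K$ and $\cV$ (Theorem \ref{thm:valid}). Only the test is randomized. The p-value is a ratio of two one-dimensional integrals.
\item We bound this p-value under the alternative when the means are bounded, $q=O(n)$, and the run has $O(\log n)$ steps and is regular in the sense of Section \ref{sec:power} (Theorem \ref{thm:power}).
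\item For unknown $\sigma$, we give a version that is valid under \eqref{eq:null} itself and obeys the same bound up to an additive $1/n$ (Theorem \ref{thm:unknown}).
\item For a symmetric two-component mixture with any fixed separation, we prove that our power tends to one while that of \cite{CW,YH} is asymptotically at most the level. This holds for random seeds, with $q$ and the number of steps in the ranges of Setting \ref{set:1} (Theorem \ref{thm:two}).
\item For any fixed $K$ and $q$ proportional to $n$, we prove that our global test is consistent and that of \cite{YH} is not. This assumes equal groups, a large fixed separation, a good initial partition and a fixed number of steps (Theorem \ref{thm:many}).
\end{itemize}

Section \ref{sec:review} reviews the test of \cite{YH}. Sections \ref{sec:test} and \ref{sec:var} present the proposed test for known and unknown variance. Section \ref{sec:compare} compares the tests, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

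We write $X$ and $\mu$ for the $n\times q$ matrices with rows $X_i$ and $\mu_i$. The row $A_i$ of a matrix is treated as a column vector, and $A_{\cB}$ is the submatrix with rows in $\cB$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. For a subspace $U$, $P_U$ is the orthogonal projection and $P_U^\perp=I-P_U$. The vector $\mathbf 1_S\in\R^n$ is the indicator of $S$, and $e_i=\mathbf 1_{\{i\}}$. Throughout, $n>K\ge2$, $[m]=\{1,\dots,m\}$ and $L=\log n$.

\section{Test of Yun and He}\label{sec:review}

Lloyd's algorithm produces partitions $(\cC_k^{(j)})_{k\in[K]}$ at steps $j=0,\dots,J$, and $\cC_k=\cC_k^{(J)}$. We allow two forms of step $0$.
\begin{itemize}
\item \emph{Seed initialization}, used in \cite{CW,YH}. Distinct indices $\cI=\{i_1,\dots,i_K\}$ are drawn independently of the data, and each observation joins the nearest seed $X_{i_k}$. We put $w_k^{(0)}=e_{i_k}$.
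\item \emph{Partition initialization}. The initial partition is supplied and is independent of the noise $X-\mu$. We put $\cI=\emptyset$.
\end{itemize}
We always condition on the seed indices or the supplied partition. For $j\ge1$, let $w_k^{(j)}=\mathbf 1_{\cC_k^{(j-1)}}/|\cC_k^{(j-1)}|$. Step $j$ assigns each observation to the nearest center $m_k^{(j)}=X^\top w_k^{(j)}$, with ties going to the smallest index. Let $\cC(X)$ denote the assignments of all steps. As in \cite{YH}, runs with an empty cluster are not tested, and we set all p-values to $1$ on them.

Given $\cC(X)$, a \emph{constraint} is a triple $a=(i,j,k')$ such that step $j$ assigns $X_i$ to a center $k\ne k'$. There are no constraints with $j=0$ under partition initialization. The \emph{margin} of $a$ at a matrix $A$ is
\begin{align}\label{eq:margin}
g_a(A)=\|A_i-A^\top w_{k'}^{(j)}\|^2-\|A_i-A^\top w_k^{(j)}\|^2=2\,b_a^\top AA^\top f_a,
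\end{align}
where $b_a=w_k^{(j)}-w_{k'}^{(j)}$ and $f_a=e_i-(w_k^{(j)}+w_{k'}^{(j)})/2$. Outside a Lebesgue null set, $\cC(A)=\cC(X)$ if and only if $g_a(A)>0$ for all $a$.

Let $\cE=\mathrm{span}\{w_k^{(J+1)}-w_{k'}^{(J+1)}:(k,k')\in\cV\}$, so that \eqref{eq:null} reads $\PE\mu=0$. The statistic of \cite{YH} is $T_\sigma=\|\PE X\|_F/\sigma$. Its p-value $p_\sigma$ is the upper tail at $T_\sigma$ of the $\chi_{q\dim\cE}$ distribution truncated to
\[
\mathcal S_\sigma=\{\psi\ge0:\ \cC(\PE^\perp X+(\psi/T_\sigma)\PE X)=\cC(X)\}.
\]
For a single pair this is the test of \cite{CW}. Its power is limited by how far the centers can be shrunk without changing the run, namely by
\[
t^*=\sup\{t\in[0,1]:\ \cC(X-t\PE X)=\cC(X)\}.
\]

\begin{proposition}\label{prop:block}
For all $\mu$, all $\alpha\in(0,1)$ and all $r>0$,
\[
\Pb(p_\sigma>\alpha)\ \ge\ (1-\alpha)\,e^{-r\|\mu\|_F/\sigma}\ \Pb(\text{no cluster is empty and }t^*T_\sigma\le r).
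\]
\end{proposition}

When the true groups overlap, one expects the smallest margin, and hence $t^*$, to be of order at most $1/n$. Both $T_\sigma$ and $\|\mu\|_F/\sigma$ are of order $\sqrt n$, so the bound does not vanish as $n$ grows. Section \ref{sec:compare} makes this precise.

\section{Proposed test for $H_{0,\cV}$}\label{sec:test}

\subsection{Proposed method}

The test has one tuning parameter $s>0$, which governs how many constraints are frozen. With $\bar X$ the sample mean, put
\[
h=\frac sn\cdot\frac{\|\PE^\perp X-\mathbf 1_{[n]}\bar X^\top\|_F^2}{nq}
\qquad\text{and}\qquad
\pi(g)=\frac1{1+n^{-4}e^{g/h}} .
\]
After clustering, we take three steps.
\begin{enumerate}
\item Form the \emph{frozen set} $F$ by including each constraint $a$ independently with probability $\pi(g_a(X))$.
\item Form $\tX=X+\sqrt h\,\PE\Xi$, where $\Xi$ is an independent $n\times q$ standard Gaussian matrix.
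\item Form the linear space
\[
\cW=\big\{W\in\R^{n\times q}:\ \PE W=W,\ \ \langle\nabla g_a(\tX),W\rangle=0\text{ for }a\in F,\ \ W\tX_i=0\text{ for }i\in\cI\big\}.
\]
\end{enumerate}
The test statistic and the perturbed data are
\[
T=\|P_{\cW}X\|_F,\qquad x(\psi)=P_{\cW}^\perp X+(\psi/T)P_{\cW}X .
\]
Define the weight
\[
\omega(A)=e^{-\|\tX-A\|_F^2/(2h)}\prod_a\mathbf 1\{g_a(A)>0\}\prod_{a\in F}\pi(g_a(A))\prod_{a\notin F}\big(1-\pi(g_a(A))\big)
\]
and, with $d=\dim\cW$, the p-value
\begin{align}\label{eq:p}
\tilde p_\sigma=\frac{\int_T^\infty\psi^{d-1}e^{-\psi^2/(2\sigma^2)}\,\omega(x(\psi))\,d\psi}{\int_0^\infty\psi^{d-1}e^{-\psi^2/(2\sigma^2)}\,\omega(x(\psi))\,d\psi}.
\end{align}
If $\cW=\{0\}$, we let $\tilde p_\sigma$ be an independent uniform variable, the same for every $\sigma$.

\begin{theorem}\label{thm:valid}
Assume \eqref{eq:model}. For every outcome of $\cC(X)$ with no empty cluster under which $H_{0,\cV}$ holds, and every $\alpha\in(0,1)$, we have $\Pb(\tilde p_\sigma\le\alpha\mid\cC(X))=\alpha$.
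\end{theorem}

Computing $P_{\cW}X$ is a least squares problem in $q\dim\cE$ unknowns. Each $g_a(x(\psi))$ is quadratic in $\psi$, so the integrand of \eqref{eq:p} is explicit.

\begin{remark}
Freezing the margins below a fixed threshold would replace each wall by a new wall at the threshold. Random freezing replaces it by a smooth factor. Likewise, gradients taken at $X$ would make $\cW$ reveal too much about $\PE X$, which is why we take them at $\tX$. Moving orthogonally to nearly tight constraints is an idea from discrepancy theory \cite{LM}. Randomly frozen bonds are familiar from auxiliary variable samplers \cite{ES}.
\end{remark}

\begin{remark}
If $\cV=\cV(X)$ is chosen from the data, multiply $\omega(A)$ by $\mathbf 1\{\cV(A)=\cV(X)\}$. Theorem \ref{thm:valid} then holds given $\cC(X)$ and $\cV(X)$, with the same proof. The proof also covers runs that are stopped at convergence.
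\end{remark}

\subsection{Power of the proposed test}\label{sec:power}

From now on $J$ and $\cV$ are deterministic. Let $\Gamma$ be the matrix with one row for each $i\notin\cI$, a column of ones, and a column $\mathbf 1_{\cC_k^{(j)}}$ for each $k<K$ and $0\le j\le J$. In the following conditions, $b$ ranges over the contrasts $w_k^{(j)}-w_{k'}^{(j)}$ with $k\ne k'$ and $j\in[J]$. A run is \emph{$(\kappa,M)$-regular} if:
\begin{itemize}
\item[(R1)] every $\cC_k^{(j)}$ has at least $n/\kappa$ elements, and $\|X^\top b\|\ge\sigma/\kappa$;
\item[(R2)] $\|\PE XX^\top b\|+\sigma^2\sqrt{n/q}\le\kappa\sigma^2n\|\PE b\|$;
\item[(R3)] the smallest eigenvalue of $\Gamma^\top\Gamma$ is at least $M$;
\item[(R4)] for each $i\in\cI$, $\|\PE XX_i\|\le\kappa\sigma^2\sqrt n$ and all margins of observation $i$ are at least $\sigma^2/\sqrt n$.
\end{itemize}
These conditions can be checked from the data when $\sigma$ is known. Condition (R2) says that a boundary whose normal is aligned with the tested differences must have labels correlated with the tested contrasts. Condition (R3) says that each step relabels enough observations in a new way. Condition (R4) says that the seeds no longer dominate the final centers and do not lie on a boundary.

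We measure the effect by
\[
\Delta=\frac{\langle\mu,\PE X\rangle}{n\sigma^2}\qquad\text{and}\qquad\theta=\frac{\|\PE\mu\|_F}{\sigma\sqrt n}.
\]
Thus $\Delta$ is the inner product of the true and the observed between-cluster differences. Both quantities vanish under $H_{0,\cV}$.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:model} and let $\kappa\ge1$. Suppose that $\max_i\|\mu_i\|\le\kappa\sigma$, $q\le\kappa n$, $1\le J\le\kappa L$, $M\ge q/\kappa$ and
\[
1\le s\le L^{-8}\min\{q,(Mq)^{1/4}\}.
\]
There is $C=C(K,\kappa)$ such that, outside an event of probability at most $C/L$, every $(\kappa,M)$-regular run has
\begin{align}\label{eq:power}
\tilde p_\sigma\le2L^2\exp\Big\{-\frac{\sqrt s}{2L^4}\Big(\Delta-\theta L^4\sqrt{s/q}\Big)\Big\}.
\end{align}
\end{theorem}

Up to logarithms, $s$ acts as a sample size. It may be as large as $q$ when $M\ge q^3$, and as large as $\sqrt q$ for every admissible $M$, again up to logarithms.

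\section{Unknown variance}\label{sec:var}

Let $\bar\sigma^2$ be $\|X-\mathbf 1_{[n]}\bar X^\top\|_F^2$ divided by the lower $1/n$ quantile of $\chi^2_{(n-1)q}$. Lloyd's algorithm is invariant under scaling and reflection, and we show that $\bar\sigma$ therefore remains an upper confidence bound for $\sigma$ after selection. Following Berger and Boos \cite{BB}, we define
\[
\tilde p^*=\min\{1,\ \tilde p_{\bar\sigma}+1/n\},
\]
where $\tilde p_{\bar\sigma}$ is \eqref{eq:p} with the observed value of $\bar\sigma$ in place of $\sigma$.

\begin{theorem}\label{thm:unknown}
(a) Under the assumptions of Theorem \ref{thm:valid}, $\Pb(\tilde p^*\le\alpha\mid\cC(X))\le\alpha$ for every $\sigma>0$.

(b) Theorem \ref{thm:power} holds with $\tilde p_{\bar\sigma}$ in place of $\tilde p_\sigma$.
\end{theorem}

\section{Comparison of power}\label{sec:compare}

In the two settings below, regularity is proved rather than assumed. Limits are taken as $n\to\infty$, and $\alpha\in(0,1)$ is fixed.

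\subsection{Two clusters with random seeds}

\begin{setting}\label{set:1}
Fix $\delta>0$. The means $\mu_i$ are independent and uniform on $\{\pm\delta\sigma\mathbf e\}$, where $\mathbf e\in\R^q$ is a unit vector. We use seed initialization with $K=2$ and $\cV=\{(1,2)\}$, and we assume $L^{18}\le q\le n^{1/10}$. We take $s=q/L^9$.
\end{setting}

\begin{theorem}\label{thm:two}
For each $\delta>0$ there are constants $C_\delta,c_\delta>0$ with the following property. In Setting \ref{set:1}, if $C_\delta\log q\le J\le c_\delta\log n$, then $\Delta$ is bounded away from zero in probability, and
\[
\limsup\Pb(p_\sigma\le\alpha)\le\alpha,\qquad\Pb(\tilde p_\sigma\le\alpha)\to1,\qquad\Pb(\tilde p^*\le\alpha)\to1 .
\]
\end{theorem}

The range for $J$ is nonempty whenever $q$ is at most a sufficiently small power of $n$. Both $p_\sigma$ and $\tilde p_\sigma$ condition on the whole run and on $\PE^\perp X$. In this setting, therefore, the loss of power is not forced by that conditioning. It comes from also fixing the direction of $\PE X$.

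\subsection{Global null hypothesis in proportional dimension}

\begin{setting}\label{set:2}
Fix $K\ge2$, $J\ge1$, $B\ge1$, $\delta>0$ and $\gamma\in(0,1]$, and let $\gamma n\le q\le n$. There are $K$ groups of $n/K$ observations. Group $k$ has mean $\nu_k$, where $\|\nu_k\|\le B\delta\sigma$ and $\|\nu_k-\nu_{k'}\|\ge\delta\sigma$ for $k\ne k'$. We use partition initialization with at most $n/(64KB)$ mislabeled observations. The set $\cV$ contains all pairs, and $s=n^{1/3}$.
\end{setting}

\begin{theorem}\label{thm:many}
There is $\delta_0=\delta_0(K,B)$ such that, in Setting \ref{set:2} with any fixed $\delta\ge\delta_0$,
\[
\limsup\Pb(p_\sigma\le\alpha)<1,\qquad\Pb(\tilde p_\sigma\le\alpha)\to1,\qquad\Pb(\tilde p^*\le\alpha)\to1 .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that conditioning on an entire run of Lloyd's algorithm is compatible with consistency when the number of features grows. The extra degrees of freedom allow the test to move around the observations that lie closest to the cluster boundaries.

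The power results have limits. Condition (R3) fails once two successive partitions agree, so they do not cover runs carried to exact convergence. For $K\ge3$ with random seeds we have only the conditional statement of Theorem \ref{thm:power}. We do not prove that the bound \eqref{eq:power} is optimal. Its logarithmic factors are large, and we have not run simulations, so the choice of $s$ and the gain at moderate sample sizes remain to be studied. It would also be of interest to know whether a growing number of clusters can play the role that a growing number of features plays here.

\begin{thebibliography}{99}\small
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{BB} R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1994.
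\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{CDV} K. Chaudhuri, S. Dasgupta and A. Vattani. Learning mixtures of Gaussians using the $k$-means algorithm. arXiv:0912.0086, 2009.
\bibitem{CG} Y. T. Chen and L. L. Gao. Selective inference for clustering under unknown covariance. arXiv:2610.17458, 2026.
\bibitem{CW} Y. T. Chen and D. M. Witten. Selective inference for $k$-means clustering. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{panel} \emph{Conditional selective inference for the selected groups in panel data}. arXiv:2511.04466, 2025.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
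\bibitem{ES} R. G. Edwards and A. D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
\bibitem{FST} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem{GBW} L. L. Gao, J. Bien and D. Witten. Selective inference for hierarchical clustering. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{KL} D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{LDWR} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 2025.
\bibitem{LT} J. R. Loftus and J. E. Taylor. Selective inference in regression models with groups of variables. arXiv:1511.01478, 2015.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
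\bibitem{LZ} Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
\bibitem{NPW} A. Neufeld, R. Perry and D. Witten. Inference conditional on selection: a review. arXiv:2604.09779, 2026.
\bibitem{TT} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.} 46, 2018.
\bibitem{YB} Y. Yun and R. F. Barber. Selective inference for clustering with unknown variance. \emph{Electron. J. Stat.} 17, 2023.
\bibitem{YH} Y. Yun and Y. He. Selective inference for multiple pairs of clusters after $K$-means clustering. arXiv:2405.16379, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

Appendices \ref{app:block} and \ref{app:valid} prove Proposition \ref{prop:block} and the validity statements. Appendices \ref{app:margins} and \ref{app:power} prove the power bound. Appendices \ref{app:two} and \ref{app:many} treat the two settings.

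\subsection{Proof of Proposition \ref{prop:block}}\label{app:block}

Condition on $\cC(X)$, on $\PE^\perp X$ and on the direction of $\PE X$. Let $Q_0$ be the truncated $\chi$ law. The true conditional law $Q$ of $T_\sigma$ has density proportional to $e^{\eta\psi}$ with respect to $Q_0$, where $|\eta|\le\|\mu\|_F/\sigma$. The event $t^*T_\sigma\le r$ says that $T_\sigma\in I:=[\inf\mathcal S_\sigma,\ \inf\mathcal S_\sigma+r]$.

Both $I\cap\mathcal S_\sigma$ and the acceptance region $R$ are initial segments of $\mathcal S_\sigma$, so $Q_0(R\mid I)\ge1-\alpha$ whenever $Q_0(I)>0$. Hence $Q(R)\ge Q(R\mid I)Q(I)\ge e^{-|\eta|r}(1-\alpha)Q(I)$. Taking expectations finishes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:valid} and \ref{thm:unknown}(a)}\label{app:valid}

Fix an outcome of $\cC(X)$ with no empty cluster. This fixes $\cE$ and the functions $g_a$. Condition on $\PE^\perp X$, which fixes $h$. Up to a constant, $\omega(A)$ is the likelihood of the observed $(\cC(X),F,\tX)$ when $X=A$. Given all these quantities, $X$ therefore has density proportional to $\exp\{-\|A-\mu\|_F^2/(2\sigma^2)\}\,\omega(A)$ on the affine space $\{A:\PE^\perp A=\PE^\perp X\}$.

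The space $\cW$ is now fixed. If it is $\{0\}$, both claims are immediate. Otherwise, condition also on $P_{\cW}^\perp X$ and on $P_{\cW}X/T$. In polar coordinates on $\cW$, the density of $T$ is proportional to
\begin{align}\label{eq:dens}
\psi^{d-1}\exp\Big\{-\frac{\psi^2}{2\sigma^2}+\eta\psi\Big\}\,\omega(x(\psi)),\qquad\eta=\frac{\langle\mu,P_{\cW}X\rangle}{\sigma^2T}.
\end{align}
Under $H_{0,\cV}$ we have $\eta=0$. Theorem \ref{thm:valid} follows from the probability integral transform.

Next let $X^\circ=X-\mathbf 1_{[n]}\bar X^\top$. The outcome $\cC(X)$ is a function of the line spanned by $X^\circ$. Given this line, with unit vector $\pm u$, the density of $\|X^\circ\|_F$ at $r$ is proportional to
\[
r^{(n-1)q-1}e^{-r^2/(2\sigma^2)}\cosh\big(r\langle\mu,u\rangle/\sigma^2\big).
\]
The last factor is nondecreasing in $r$, so $\|X^\circ\|_F$ is conditionally stochastically at least $\sigma\chi_{(n-1)q}$. Thus $\Pb(\bar\sigma<\sigma\mid\cC(X))\le1/n$. By the monotone likelihood ratio property, \eqref{eq:p} is nondecreasing in $\sigma$. For $\alpha\ge1/n$ it follows that
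\[
\Pb(\tilde p^*\le\alpha\mid\cC(X))\le\Pb(\tilde p_\sigma\le\alpha-1/n\mid\cC(X))+1/n=\alpha .
\]
For $\alpha<1/n$ the probability is zero. \qed

\subsection{Margins along a regular run}\label{app:margins}

In the rest of the Appendix, $\sigma=1$ and $Z=X-\mu$. In this subsection and the next, the assumptions of Theorem \ref{thm:power} hold. The constants $c,C$, and those implied by $\lesssim$, depend only on $K$ and $\kappa$. We may assume that $n$ is large. We may also assume $M\le n$, since otherwise no run is regular. Then
\begin{align}\label{eq:sizes}
q\ge sL^8\ge L^8,\qquad s\lesssim\sqrt n/L^8,\qquad s\sqrt q\lesssim n/L^8 .
\end{align}

We use two facts about Gaussians. First, let $G$ be a standard Gaussian $p\times p'$ matrix with $p\le p'$, and let $N$ be a fixed matrix of the same size. Each of the bounds
\begin{align}\label{eq:sv}
\|G\|_\op\le\sqrt p+\sqrt{p'}+t,\qquad\sigma_{\min}(N+G)\ge\sqrt{p'-p}-\sqrt p-t
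\end{align}
fails with probability at most $e^{-t^2/2}$. This is \cite[Theorem II.13]{DS}; for the second bound, restrict $N+G$ to the kernel of $N$.

Second, let $y\in\R^p$, $p\le2$, be Gaussian with any mean and with covariance at least $r^2I/2$. For $0<x\le r$,
\begin{align}\label{eq:small}
\Pb(\|y\|_\infty\le x)\le C(x/r)^p\,\Pb(\|y\|_\infty\le r).
\end{align}
Indeed, on $[-r,r]^p$ the density is within a constant factor of a multiple of some $e^{\langle\lambda,y\rangle}$, and the average of this function over $[-x,x]^p$ is nondecreasing in $x$.

\begin{lemma}\label{lem:basic}
With probability at least $1-n^{-10}$, the following hold.
\begin{itemize}
\item[(a)] $\|X\|_\op\lesssim\sqrt n$, and $\|X_{\cB}\|_\op\lesssim\sqrt{q+|\cB|L}$ for all $\cB\subset[n]$. If $\cI\ne\emptyset$, then $\sigma_{\min}(X_{\cI})\ge3\sqrt q/4$.
\item[(b)] For every $r>0$, every slab of half-width $r$ in $\R^q$ contains at most $C(nr+qL)$ observations.
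\item[(c)] $s/(2n)\le h\le2s/n$ and $\bar\sigma^2\le1+C\sqrt L/q$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:sv} and a union bound over $\cB$. For (b), the count in a fixed slab is a sum of independent Bernoulli variables with mean at most $nr$. It exceeds $8nr+x$ with probability at most $e^{-x}$. Since $\|X_i\|\lesssim\sqrt n$, it suffices to take a union bound over a net of normals, offsets and widths with mesh $n^{-2}$, which has $n^{Cq}$ elements. For (c), $\chi^2$ concentration and $\|\mu\|_F^2\lesssim n$ give $\|X^\circ\|_F^2=nq(1+O(\sqrt L/q))$. The quantile in the definition of $\bar\sigma$ has the same form, and $\|\PE X\|_F^2\lesssim n$.
\end{proof}

We expose $X$ in the order in which the algorithm uses it, following the conditioning technique of \cite{Bolt,BM}. For $j\le J+1$, let $U_j\subset\R^n$ be the span of all $w_k^{(j')}$ with $j'\le j$, and let $V_j=X^\top U_j\subset\R^q$. An empty span is $\{0\}$. At stage $j$ we first reveal $P_{U_j}X$, obtaining a $\sigma$-field $\cG_j$. We then reveal $XP_{V_j}$, obtaining $\cH_j$. The centers of step $j$ and $V_j$ are $\cG_j$-measurable. The margins and labels of step $j$, and $U_{j+1}$, are $\cH_j$-measurable. We stop if a cluster becomes empty.

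Orthogonal projections of a standard Gaussian vector are independent. By induction, at a stage where $P_UX$ and $XP_V$ have been revealed, we have conditionally
\begin{align}\label{eq:cond}
X\overset{d}{=}\big(\mu+P_UZ+P_U^\perp ZP_V\big)+P_U^\perp GP_V^\perp ,
\end{align}
where the bracket is known and $G$ is an independent standard Gaussian matrix.

\begin{lemma}\label{lem:step}
Let $j\le J+1$ be an index at which centers are defined. Let $\Gamma_j$ consist of the constant column of $\Gamma$ and the columns of steps $0,\dots,j-1$. Put $\rho=c\sqrt{Mq}/n$ for a small constant $c$. Outside an event of probability $e^{-cq}$, the inequality $\lambda_{\min}(\Gamma_j^\top\Gamma_j)\ge M$ implies:
\begin{itemize}
\item[(a)] $\|P_{U_j}e_i\|^2\le(j+1)/M$ for all $i\notin\cI$;
\item[(b)] $\|P_{V_{j-1}}^\perp\sum_kx_km_k^{(j)}\|\ge\rho\|x\|$ for all $x\in\R^K$ with $\sum_kx_k=0$.
\end{itemize}
\end{lemma}

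\begin{proof}
The space $U_j$ lies in the orthogonal sum of $\mathrm{span}\{e_i:i\in\cI\}$ and the column space of $\Gamma_j$. Each row of $\Gamma_j$ has squared norm at most $j+1$. This gives (a).

For (b), first let $j\ge1$ and put $n_k=|\cC_k^{(j-1)}|$. Off the seeds, $\sum_kx_kw_k^{(j)}$ is a combination of the constant column and the columns of step $j-1$, the latter with coefficients $x_k/n_k-x_K/n_K$. Since $\sum_kx_k=0$, one of these coefficients has absolute value at least $\|x\|_\infty/(2n)$. Elements of $U_{j-1}$ do not use the columns of step $j-1$. Hence
\[
\Big\|P_{U_{j-1}}^\perp\sum_kx_kw_k^{(j)}\Big\|\ge\frac{\sqrt M\,\|x\|_\infty}{2n}\quad\text{for all such }x.
\]
This also holds for $j=0$, and it is an event determined before stage $j$. On it, \eqref{eq:cond} shows that the linear map in (b) is the composition of this map with a shifted standard Gaussian matrix of size $(q-\dim V_{j-1})\times(K-1)$. Since $\dim V_{j-1}\lesssim L$, the claim follows from \eqref{eq:sv}.
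\end{proof}

Put $\bar h=16sL/n$ and $\cA=\{a:g_a(X)\le\bar h\}$. Let $\cB$ be the set of observations with a constraint in $\cA$. Let $V'$ be the sum of $V_{J+1}$ and the row space of $\PE\Xi$.

\begin{lemma}\label{lem:margins}
Outside an event of probability $C/L$, every regular run satisfies:
\begin{itemize}
\item[(a)] $|\cA|\le sL^4$ and $\min_ag_a(X)\ge1/(nL^3)$; moreover $\cB\cap\cI=\emptyset$, and no observation has two constraints in $\cA$;
\item[(b)] $\|P_{V_{J+1}}X_i\|\lesssim L^{3/2}$ for all $i\notin\cI$;
\item[(c)] if $\cB\ne\emptyset$, then $\sigma_{\min}(X_{\cB}P_{V'}^\perp)\ge\sqrt q/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (R4) and \eqref{eq:sizes}, all margins of seeds exceed $\bar h$. Call step $j$ \emph{good} if both conclusions of Lemma \ref{lem:step} hold and its centers are at least $1/\kappa$ apart. This is a $\cG_j$-measurable event. By Lemmas \ref{lem:basic} and \ref{lem:step}, we may assume that all steps of a regular run are good.

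For $i\notin\cI$ and $k\ne k'$, let $D_{ijkk'}=\|X_i-m_{k'}^{(j)}\|^2-\|X_i-m_k^{(j)}\|^2$. Every margin of $i$ is one of these variables. On a good step, and given $\cG_j$, \eqref{eq:cond} shows that $\langle X_i,\sum_kx_km_k^{(j)}\rangle$ is Gaussian with variance at least $\rho^2\|x\|^2/2$ whenever $\sum_kx_k=0$. So $D_{ijkk'}$ has standard deviation at least $\rho$. This remains true if we also condition on the corresponding variable for one other pair of centers.

On a good step, $|D_{ijkk'}|\le\rho$ places $X_i$ in a slab of half-width $\kappa\rho$ that does not depend on $i$. For $x\le\rho$, \eqref{eq:small} and Lemma \ref{lem:basic}(b) therefore give
\begin{align}\label{eq:count}
\sum_{i\notin\cI}\Pb(\text{step $j$ is good},\ |D_{ijkk'}|\le x)\lesssim\frac x\rho\,(n\rho+qL)\lesssim xnL,
\end{align}
where the last inequality uses $M\ge q/\kappa$. Note that $\bar h\le\rho$. Sum \eqref{eq:count} over the $O(L)$ choices of $(j,k,k')$, once with $x=\bar h$ and once with $x=1/(nL^3)$. Markov's inequality gives the first two claims.

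Order the choices of $(j,\{k,k'\})$ by $j$. Given that one variable of observation $i$ is at most $\bar h$ in absolute value, a specified later one is so, on a good step, with probability at most $\bar h/\rho$. The expected number of such coincidences is at most
\[
C\,sL^3\cdot L\cdot\bar h/\rho\lesssim s^2L^5/\sqrt{Mq}\le L^{-11}.
\]

(b) Let $Q_j=P_{V_j}-P_{V_{j-1}}$, a projection of rank at most $K$. Given $\cG_j$, each row of $P_{U_j}^\perp ZQ_j$ is centered Gaussian with covariance at most $Q_j$. So all these rows have norm $O(\sqrt L)$ with probability at least $1-1/n$. Also, with probability at least $1-1/n$,
\[
\|P_{U_j}ZQ_j\|_F^2\le\sum_{j'\le j}\|(P_{U_{j'}}-P_{U_{j'-1}})ZP_{V_{j'-1}}^\perp\|_F^2\lesssim Lq ,
\]
because each summand is conditionally $\chi^2$ with at most $Kq$ degrees of freedom. By Lemma \ref{lem:step}(a), row $i\notin\cI$ of $P_{U_j}ZQ_j$ has norm at most $C\sqrt{L/M}\sqrt{Lq}\lesssim L$. Thus $\|Q_jZ_i\|\lesssim L$. Sum the squares over $j\le J+1$ and use $\|\mu_i\|\le\kappa$.

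(c) Condition on $\cH_{J+1}$ and $\Xi$, which determine $\cB$ and $V'$. When $|\cB|\le sL^4$, $\cB\cap\cI=\emptyset$ and Lemma \ref{lem:step}(a) holds, we have $\sum_{i\in\cB}\|P_{U_{J+1}}e_i\|^2\lesssim sL^5/M=o(1)$. The $\cB\times\cB$ block of $P_{U_{J+1}}^\perp$ is then at least $I/2$. Since $|\cB|+\dim V'=o(q)$, the claim follows from \eqref{eq:cond} and \eqref{eq:sv}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:power} and \ref{thm:unknown}(b)}\label{app:power}

Write
\[
Y=\PE X,\quad W=P_{\cW}X,\quad\xi=\tX-X,\quad\varepsilon=L^{7/2}\sqrt{s/q}\le1,\quad\zeta=\sqrt{sq}/n\le1 .
\]
We consider a regular run for which Lemmas \ref{lem:basic} and \ref{lem:margins} hold. There are $O(nL)$ constraints. Moreover $1-\pi(g)\le n^{-3}$ for $g\le hL$, $\pi(g)\le n^{-3}$ for $g\ge7hL$, and $\bar h\ge8hL$. So, outside a further event of probability $O(1/n)$,
\begin{align}\label{eq:F}
\{a:g_a(X)\le hL\}\subset F\subset\cA\qquad\text{and}\qquad\|\xi\|_F\lesssim\zeta\sqrt n .
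\end{align}
We have $\|W\|_F\le\|Y\|_F\lesssim\sqrt n$. By (R1), $\|m_k^{(j)}\|\lesssim1$ for $j\ge1$, and $\|\PE e_i\|\lesssim n^{-1/2}$ for all $i$. Hence $\|\PE b_a\|$ and $\|\PE f_a\|$ are $O(n^{-1/2})$, and $\|\xi_i\|\lesssim\zeta$. The rows of $Y$ lie in $V_{J+1}$, so Lemma \ref{lem:margins}(b) gives
\begin{align}\label{eq:YX}
\|YX_i\|\lesssim\sqrt n\,L^{3/2}\qquad\text{for }i\notin\cI .
\end{align}
Finally, by \eqref{eq:margin},
\begin{align}\label{eq:grad}
\tfrac12\langle\nabla g_a(A),A'\rangle=b_a^\top A'A^\top f_a+f_a^\top A'A^\top b_a .
\end{align}

\paragraph{Step 1: freezing removes little of the signal.} We show that
\begin{align}\label{eq:close}
\|W-Y\|_F\lesssim\varepsilon\sqrt n .
\end{align}
Since $W=P_{\cW}Y$, it suffices to find one element of $\cW$ this close to $Y$.

Obtain $W_1$ by projecting the rows of $Y$ onto the orthogonal complement of $\{\tX_i:i\in\cI\}$. For $i\in\cI$, (R4) gives $\|Y\tX_i\|\lesssim\sqrt n$, and $\sigma_{\min}(\tX_{\cI})\ge\sqrt q/2$. Hence $\|Y-W_1\|_F\lesssim\sqrt{n/q}$.

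For $a\in\cA$ with observation $i$, put $\gamma_a=\frac12\langle\nabla g_a(\tX),W_1\rangle$. By \eqref{eq:YX} and $\|X_i\|\lesssim\sqrt q$, we have $\|W_1\tX_i\|\lesssim\sqrt nL^{3/2}$. The vector $W_1\tX^\top w_k^{(j)}$ is zero for $j=0$ and has norm $O(\sqrt n)$ for $j\ge1$. So the first term of \eqref{eq:grad} is $O(\sqrt nL^{3/2}\|\PE b_a\|)$. The second term is zero for $j=0$. For $j\ge1$, its absolute value is at most
\[
\frac C{\sqrt n}\Big(\|YX^\top b_a\|+\|Y-W_1\|_F\|X^\top b_a\|+\|W_1\|_F\|\xi\|_F\|\PE b_a\|\Big)\lesssim\sqrt n\,\|\PE b_a\|
\]
by (R2). Thus $|\gamma_a|\lesssim\sqrt nL^{3/2}\|\PE b_a\|$.

By Lemma \ref{lem:margins}(a), $\cA$ is in bijection with $\cB$. Let $N$ be the $n\times|\cB|$ matrix with columns $\gamma_a\PE b_a/\|\PE b_a\|^2$. If $\PE b_a=0$, then $\gamma_a=0$ and we take the column to be zero. With $S=X_{\cB}P_{V'}^\perp$, put $W_2=N(SS^\top)^{-1}S$, or $W_2=0$ if $\cB$ is empty.

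The matrix $W_2$ annihilates $V'$, which contains all $\xi_i$ and all $\tX^\top w_k^{(j)}$. For $i\in\cB$, $W_2\tX_i$ is the corresponding column of $N$. By \eqref{eq:grad}, $\frac12\langle\nabla g_a(\tX),W_2\rangle=\gamma_a$ for all $a\in\cA$. Since $F\subset\cA$, it follows that $W_1-W_2\in\cW$. By Lemma \ref{lem:margins}(c),
\[
\|W_2\|_F\le2\|N\|_F/\sqrt q\lesssim\sqrt{sL^4}\,\sqrt nL^{3/2}/\sqrt q=\varepsilon\sqrt n .
\]
This proves \eqref{eq:close}. In particular, for large $n$,
\begin{align}\label{eq:signal}
\langle\mu,W\rangle\ge n\big(\Delta-\theta L^4\sqrt{s/q}\big).
\end{align}

Put $t_0=\sqrt s/(nL^4)$. If $t_0\langle\mu,W\rangle<1$, the right side of \eqref{eq:power} exceeds $1$. So we assume $t_0\langle\mu,W\rangle\ge1$, and in particular $\cW\ne\{0\}$.

\paragraph{Step 2: the conditional density is flat at scale $t_0$.} Let $f$ be the true conditional density of $\log T$, obtained from \eqref{eq:dens}. We show that
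\begin{align}\label{eq:flat}
f(\log T-t_0)\,f(\log T+t_0)\ge e^{-1}f(\log T)^2 .
\end{align}
Let $d_a=\langle\nabla g_a(X),W\rangle$. For a seed $i$, $\|WX_i\|=\|W\xi_i\|\lesssim\sqrt n$. By \eqref{eq:YX} and \eqref{eq:grad}, every constraint $a$ of an observation $i$ therefore satisfies $|d_a|\lesssim L^{3/2}+n^{-1/2}\|(W-Y)X_i\|$. Using \eqref{eq:close} and Lemma \ref{lem:basic}(a), we get
\begin{align}\label{eq:rates}
\max_a|d_a|\lesssim\sqrt sL^{7/2},\qquad\sum_{a\in\cA}(1+|d_a|)^2\lesssim sL^7+\varepsilon^2\|X_{\cB}\|_\op^2\lesssim sL^7 .
\end{align}
We have $x(Te^t)=X+(e^t-1)W$, and the margins along this curve are
\[
\phi_a(t)=g_a(X)+(e^t-1)d_a+(e^t-1)^2g_a(W),\qquad|g_a(W)|\lesssim1 .
\]

Let $|t|\le t_0$. By \eqref{eq:rates}, every margin changes by $O(s/(n\sqrt L))=o(h)$. By \eqref{eq:F}, the margins outside $F$ stay positive, and those outside $\cA$ stay above $7hL$. For $a\in F$, the definition of $\cW$ and the linearity of $\nabla g_a$ give $d_a=-\langle\nabla g_a(\xi),W\rangle=O(\zeta)$. Such a margin changes by at most
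\[
C(t_0\zeta+t_0^2)\lesssim\frac{s\sqrt q}{n^2L^4}=o\Big(\frac1{nL^3}\Big),
\]
so it stays positive by Lemma \ref{lem:margins}(a).

Consequently, for $|t|\le t_0$ and up to a constant,
\[
\log f(\log T+t)=t\,d-\frac{T^2e^{2t}}2+e^t\langle\mu,W\rangle-\frac{\|\xi-(e^t-1)W\|_F^2}{2h}+\sum_a\ell_a(\phi_a(t)),
\]
where $\ell_a=\log\pi$ for $a\in F$ and $\ell_a=\log(1-\pi)$ otherwise. We have $|\ell_a'|\le1/h$ and $|\ell_a''|\le1/h^2$. For $a\notin\cA$, both bounds improve by a factor $n^{-3}$ on the relevant range. Also $|\phi_a'|+|\phi_a''|\lesssim1+|d_a|$ and $h\le1$. By \eqref{eq:rates}, the second derivative in $t$ has absolute value at most
\[
C\big(n+n/h+sL^7/h^2\big)\lesssim n^2L^7/s=1/(Lt_0^2).
\]
This proves \eqref{eq:flat}.

\paragraph{Step 3: flatness forces a small p-value.} Let $Q$ be the distribution function of $f$. By the Cauchy--Schwarz inequality, the conditional probability that \eqref{eq:flat} holds together with $Q(\log T-t_0)\le L^{-2}$ is at most
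\[
\sqrt e\int\mathbf 1\{Q(u-t_0)\le L^{-2}\}\sqrt{f(u-t_0)f(u+t_0)}\,du\le\sqrt e/L .
\]
We may therefore assume $Q(\log T-t_0)>L^{-2}$.

Let $\sigma_1^2=1+C\sqrt L/q$ be the bound of Lemma \ref{lem:basic}(c). By monotonicity, $\tilde p_1$ and $\tilde p_{\bar\sigma}$ are both at most $\tilde p_{\sigma_1}$. By \eqref{eq:dens}, $\tilde p_{\sigma_1}$ is the upper tail at $T$ of the true conditional law reweighted by
\[
\lambda(\psi)=\exp(-\eta\psi+\beta\psi^2/2),\qquad\eta=\langle\mu,W\rangle/T,\quad\beta=1-\sigma_1^{-2}\lesssim\sqrt L/q .
\]
We always have $T\le\sqrt K\|X\|_\op$. So for $R=C_1\sqrt n$ with $C_1$ large, \eqref{eq:sv} gives $\Eb[e^{\beta T^2/2}\mathbf 1\{T>R\}]\le e^{-n}$. By Markov's inequality, we may assume that $T\le R$ and that the corresponding conditional expectation is at most $1$.

Since $\eta\ge1/(t_0R)\gtrsim L^4\sqrt{n/s}$, we have $\beta R\le\eta/4$. So $\log\lambda$ has slope at most $-3\eta/4$ on $[0,R]$. The reweighted mass of $[T,R]$ is at most $\lambda(T)$, and that of $(R,\infty)$ is at most $e^{-\eta T}\le\lambda(T)$. The total reweighted mass is at least $\lambda(Te^{-t_0})L^{-2}$. Hence
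\[
\tilde p_{\sigma_1}\le2L^2\exp\{-\tfrac34\eta T(1-e^{-t_0})\}\le2L^2\exp\{-t_0\langle\mu,W\rangle/2\}.
\]
Together with \eqref{eq:signal}, this proves both statements. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

Fix $\epsilon_0>0$. We discard events of total probability $\epsilon_0+o(1)$, and let $\epsilon_0\to0$ at the end. Constants may depend on $\delta$ and $\epsilon_0$, except for $C_\delta$ and $c_\delta$. The preceding results are applied conditionally on $\mu$. Let $P$ be the mixture law of $X_i$.

\paragraph{Step 1: the population iteration.} An analysis of this type appears in \cite{CDV}. Consider a half-space $\sH=\{x:\langle x,u\rangle\ge\tau\}$ with $\|u\|=1$, and put $z=\delta\langle u,\mathbf e\rangle$. With $\Phi$ the normal distribution function,
\[
w:=P(\sH)=\frac{\Phi(z-\tau)+\Phi(-z-\tau)}2,
\]
\[
v:=\int_{\sH}x\,dP=\frac{\Phi'(z-\tau)+\Phi'(z+\tau)}2\,u+\delta\,\frac{\Phi(z-\tau)-\Phi(-z-\tau)}2\,\mathbf e .
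\]
The two centers are $v/w$ and $-v/(1-w)$. The next half-space thus has normal $u'=v/\|v\|$ and offset $\tau'=\frac12\|v\|\{1/w-1/(1-w)\}$.

Start this iteration at the half-space $\sH_0$ defined by the two seeds, and call the iterates $\sH_j$, with parameters $(u_j,\tau_j)$. Replacing $\mathbf e$ by $-\mathbf e$ if necessary, we can write $u_j=\mathbf e'\cos\varphi_j+\mathbf e\sin\varphi_j$ with $\varphi_j\in(0,\pi/2)$ and a unit vector $\mathbf e'\perp\mathbf e$. Given $\mu$, the midpoint and the difference of the seeds are independent Gaussian vectors. So, with probability at least $1-\epsilon_0$, we have $\sin\varphi_0\asymp q^{-1/2}$, $|\tau_0|\lesssim1$ and $|\langle X_i,\mathbf e\rangle|\lesssim1$ for $i\in\cI$.

The normal hazard function at $x$ is at most $|x|+1$. Both centers therefore have norm at most $|\tau|+2\delta+1$, and $|\tau'|\le(|\tau|+2\delta+1)/2$. Hence the offsets are bounded, and they are at most $2\delta+2$ after a bounded number of steps. For bounded offsets, $w$, $1-w$ and $\|v\|$ are bounded away from zero, and the formula for $v$ gives
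\[
1+c\le\tan\varphi_{j+1}/\tan\varphi_j\le C .
\]
Near the iterates, the maps $(u,\tau)\mapsto(w,v)\mapsto(u',\tau')$ have bounded Lipschitz constants. Once $|\tau_j|\le2\delta+2$, these per-step constants depend only on $\delta$. We can therefore choose $C_\delta$ large and $c_\delta$ small so that, for large $n$ and all indices up to $J+1$,
\begin{align}\label{eq:angles}
q^{-1/2}\lesssim\tan\varphi_j\le n^{1/20},\qquad\varphi_{j+1}-\varphi_j\gtrsim n^{-1/20},\qquad\cos\varphi_j\le1/q\ \text{ for }j\ge J/2 .
\end{align}

\paragraph{Step 2: the run follows the population iteration.} We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. For i.i.d.\ data and a class of VC dimension $O(q)$, with probability at least $1-n^{-10}$, the empirical measure $P_n$ satisfies
\begin{align}\label{eq:vc}
|P_n(S)-P(S)|\lesssim\sqrt{P(S)qL/n}+qL/n
\end{align}
for every set $S$ in the class. We apply it to intersections of at most four half-spaces for the vectors $(X_i,\langle\mu_i,\mathbf e\rangle)$.

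Integrating \eqref{eq:vc} over the level sets of each coordinate, truncated at $\pm L$, shows that the empirical versions of $w$ and $v$ have error $O(qL^{3/2}/\sqrt n)\le n^{-1/3}$, uniformly over half-spaces. After $J+1$ steps the accumulated error is $O(C^Jn^{-1/3})$, where the base $C$ depends only on $\delta$. Decrease $c_\delta$ so that this is at most $n^{-1/4}$. The half-spaces $\widehat\sH_j$ of the actual run then have normals $\hat u_j$, offsets, centers and masses within $O(n^{-1/4})$ of their population values, for all $j\le J+1$. Since $\|X_i\|\lesssim\sqrt q$, the signed distances of any observation to $\partial\widehat\sH_j$ and to $\partial\sH_j$ differ by $O(n^{-1/5})$.

\paragraph{Step 3: the run is regular.} Condition (R1) follows from Steps 1 and 2. Let $D=m_1^{(J+1)}-m_2^{(J+1)}$. By \eqref{eq:angles} and \eqref{eq:vc}, both $\langle D,\mathbf e\rangle$ and $\langle\bar\mu_{\cC_1}-\bar\mu_{\cC_2},\mathbf e\rangle$ are at least $c$. Hence $\Delta=n^{-2}|\cC_1||\cC_2|\langle\bar\mu_{\cC_1}-\bar\mu_{\cC_2},D\rangle\ge c$.

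\emph{(R2).} At step $j\in[J]$, the left side is at most $C\sqrt n(|\langle\hat u_{J+1},\hat u_j\rangle|+q^{-1/2})\lesssim\sqrt n\sin\varphi_{j-1}$. The quantity $n\|\PE b\|$ is of the order of $\sqrt n$ times the absolute empirical covariance of the indicators of $\widehat\sH_{j-1}$ and $\widehat\sH_J$. Up to $O(1/q)$, this covariance equals
\[
\mathrm{Cov}_P\big(\Psi(y),\mathbf 1\{y\ge\tau_J\}\big),\qquad y=\langle x,\mathbf e\rangle,\quad\Psi(y)=\Phi\Big(\frac{y\sin\varphi_{j-1}-\tau_{j-1}}{\cos\varphi_{j-1}}\Big).
\]
The function $\Psi$ is increasing. With $y_0=2(1+\max_j|\tau_j|)$, the covariance is therefore at least $c\{\Psi(y_0)-\Psi(-y_0)\}\gtrsim\sin\varphi_{j-1}$. This gives (R2).

\emph{(R3).} Let $\Lambda=y_\emptyset+\sum_{j\le J}y_j\mathbf 1_{\sH_j}$, a function on the plane spanned by $\mathbf e$ and $\mathbf e'$. By \eqref{eq:angles}, the line $\partial\sH_j$ contains a point of bounded norm at distance at least $r_0=cn^{-1/20}/L$ from all the other lines. On the two halves of the disc of radius $r_0$ around that point, $\Lambda$ takes values that differ by $y_j$. So $\int\Lambda^2dP\gtrsim r_0^2y_j^2$ for each $j$. Also $|y_\emptyset|\le(\int\Lambda^2dP)^{1/2}+\sum_j|y_j|$. Hence $\int\Lambda^2dP\ge n^{-1/9}\|y\|^2$. The entries of $\Gamma^\top\Gamma/n$ are within $O(n^{-1/4})$ of those of this quadratic form. Thus (R3) holds with $M=n^{4/5}$.

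\emph{(R4).} For a seed $i$, $\|\PE XX_i\|\lesssim\sqrt n|\langle\hat u_{J+1},X_i\rangle|\lesssim\sqrt n$, because $\|\hat u_{J+1}-\mathbf e\|\lesssim1/q$. Its margin at step $0$ is of order $q$. For $j\ge1$, condition on $\mu$, on the difference of the seeds and on $\tau_0$. This fixes all $\sH_j$, and the component of the midpoint orthogonal to $u_0$ remains Gaussian. So $\langle X_i,u_j\rangle-\tau_j$ is Gaussian with standard deviation $\sin(\varphi_j-\varphi_0)/\sqrt2\gtrsim n^{-1/20}$. With probability $1-o(1)$, all these variables exceed $n^{-1/10}$ in absolute value. Step 2 then gives (R4).

Theorems \ref{thm:power} and \ref{thm:unknown}(b) now apply, since $(Mq)^{1/4}\ge q$. We have $\theta L^4\sqrt{s/q}\le\delta/\sqrt L$ and $\sqrt s/L^4\ge\sqrt L$. Hence $\tilde p_\sigma$ and $\tilde p^*$ tend to zero in probability.

\paragraph{Step 4: the existing test.} We have $\|\mu\|_F=\delta\sqrt n$, and $T_\sigma\lesssim\sqrt n$ with probability $1-o(1)$. By Proposition \ref{prop:block}, it suffices to show that $nt^*\to0$ in probability. Up to a common translation, $X-t\PE X$ is obtained by shifting the observations of $\cC_1$ by $-tD$.

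\emph{Large shifts.} Fix $t_1>0$ and suppose that some $t\in[t_1,1]$ preserves the run. Then a half-space $\sH'$ contains the shifted $\cC_1$ and no point of $\cC_2$. The sets $S_1=\sH'\setminus\widehat\sH_J$ and $S_2=\widehat\sH_J\setminus(\sH'+tD)$ contain no observations, so they have $P$-mass $o(1)$ by \eqref{eq:vc}. Since $D$ is bounded, the Cauchy--Schwarz inequality gives $P(S_2-tD)=o(1)$ as well. But $S_1\cup(S_2-tD)$ contains the slab $(\widehat\sH_J-tD)\setminus\widehat\sH_J$, whose mass is at least $ct_1$. This is a contradiction.

\emph{Small shifts.} Fix a small $\epsilon>0$. Say that $i$ \emph{blocks} at a step $j\in[J/2,J-1]$ if $X_i$ is within $\epsilon/n$ of $\partial\widehat\sH_j$ and has the same label at steps $j$ and $J$. Suppose that this label is $1$; the other case is symmetric. Let $D_j$ and $\bar m$ be the difference and the midpoint of the centers of step $j$. Let $z_k$ be the fraction of $\cC_k^{(j-1)}$ that lies in $\cC_1$, and put $\bar z=(z_1+z_2)/2$. After the shift, the margin of $i$ at step $j$ is
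\[
2\big\langle D_j-t(z_1-z_2)D,\ X_i-\bar m-t(1-\bar z)D\big\rangle .
\]
Here $1-\bar z\ge|\cC_2|/(2n)\ge c$. The directions of $D_j$ and $D$ are within $O(1/q)$ of $\mathbf e$, so $\langle D_j,D\rangle\ge c$ and $\langle D,X_i-\bar m\rangle=o(1)$. The margin is thus at most $C\epsilon/n-ct$ for $0\le t\le t_1$, if $t_1$ is a small constant. Together with the case of large shifts, one blocking observation gives $t^*\le C\epsilon/n$.

\emph{Existence of a blocking observation.} Parametrize the line $\partial\sH_j$ by $\langle x,u_0\rangle$. Along it, the signed distance to $\partial\sH_J$ is affine, with slope of absolute value at least $cn^{-1/20}$. So on one of the intervals $[1,2]$ and $[-2,-1]$, call it $I_j$, this distance has constant sign and absolute value at least $cn^{-1/20}$. The interval and the sign depend only on the seeds.

Let $\cB_j=\{i\notin\cI:\langle X_i,u_0\rangle\in I_j\}$, which is $\cH_0$-measurable. Let $y_i$ be the signed distance of $X_i$ to $\partial\widehat\sH_j$, multiplied by the sign just found. By Step 2, every $i\in\cB_j$ with $0<y_i<\epsilon/n$ blocks. The number $N_j$ of such $i$ is $\cH_j$-measurable.

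Given $\cG_j$, the vector $(y_i)$ is Gaussian with covariance $r^2P_{U_j}^\perp$, where $r=\|P_{V_{j-1}}^\perp\hat u_j\|$. Let $E_j\in\cG_j$ be the event on which all of the following hold:
\begin{itemize}
\item the bounds on the seeds in Step 1, and the approximation of the centers of step $j$ in Step 2;
\item the conclusions of Lemma \ref{lem:step} with $M=n^{4/5}$;
\item conditionally on $\cG_j$, the bound \eqref{eq:vc} fails with probability at most $n^{-3}$.
\end{itemize}
By Steps 2 and 3 and Markov's inequality, all $E_j$ hold outside the discarded events. On $E_j$ we have $n^{-3/5}\lesssim r\le1$, so $nr\gg qL$. The vectors $u_0$ and $\hat u_j$ are nearly orthogonal. Hence \eqref{eq:vc} implies
\[
\#\{i\in\cB_j:|y_i|\le r\}\ge c_1nr,\qquad\#\{i:|y_i|\le kr\}\le Cknr\quad(k\ge1).
\]
Take conditional expectations. The second bound shows that at most $C'knr$ of the $y_i$ have conditional mean in $[-kr,kr]$. By the Gaussian tail bound, for a large constant $k_0$, those with mean outside $[-k_0r,k_0r]$ contribute at most $c_1nr/4$ to the expectation of the first count. So at least $c_1nr/2$ indices in $\cB_j$ have mean in $[-k_0r,k_0r]$. Each of them falls in $(0,\epsilon/n)$ with probability at least $c\epsilon/(nr)$, and therefore $\Eb[N_j\mid\cG_j]\ge c\epsilon$.

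By \eqref{eq:small} with $p=2$, $\Eb[N_j(N_j-1)\mid\cG_j]\lesssim(\epsilon/(nr))^2(nr)^2=\epsilon^2$. Thus $\Pb(N_j\ge1\mid\cG_j)\ge c\epsilon/2$ on $E_j$ when $\epsilon$ is small. The probability that all $E_j$ hold and all $N_j$ vanish is at most $(1-c\epsilon/2)^{J/2-1}$, which tends to zero. As $\epsilon$ and $\epsilon_0$ are arbitrary, $nt^*\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:many}}\label{app:many}

Constants may depend on $K,J,B,\delta$ and $\gamma$. We discard events of probability $o(1)$, and in particular assume $\|Z\|_\op\le3\sqrt n$.

\paragraph{Step 1: conditions (R1) and (R2), and the effect size.} We use a standard argument for Lloyd's algorithm; compare \cite{LZ}. Put $\epsilon_1=1/(64KB)$, and suppose that a partition mislabels at most $\epsilon_1n$ observations. Each cluster then has at least $n/(2K)$ elements. For large $\delta_0$, its average of the $\mu_i$ and its center are both within
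\[
4KB\delta\epsilon_1+3\sqrt{2K}\le\delta/8
\]
of $\nu_k$. At the next step, an observation of group $k$ can go to $k'\ne k$ only if $Z_i$ has a component of at least $\delta/4$ in the direction from center $k$ to center $k'$. At most $144K^2n/\delta^2\le\epsilon_1n$ observations do so. By induction, every partition of the run mislabels at most $\epsilon_1n$ observations. This gives (R1).

For $b=w_k^{(j)}-w_{k'}^{(j)}$, the near agreement of the partitions gives $\langle b,w_k^{(J+1)}-w_{k'}^{(J+1)}\rangle\ge K/n$. Hence
\begin{align}\label{eq:Pb}
\|\PE b\|\gtrsim n^{-1/2}.
\end{align}
The left side of (R2) is $O(\sqrt n)$, so (R2) holds. Condition (R4) is void. Also
\[
\Delta=\sum_{k<k'}\frac{|\cC_k||\cC_{k'}|}{n^2}\big\langle\bar\mu_{\cC_k}-\bar\mu_{\cC_{k'}},\ m_k^{(J+1)}-m_{k'}^{(J+1)}\big\rangle\ge c .
\]

\paragraph{Step 2: condition (R3).} We show by induction on $j\le J$ that each sequence of labels in $[K]^{j+1}$ is the history of at least $cn$ observations over steps $0,\dots,j$. An additive model on a complete factorial design has full rank, so this implies $\lambda_{\min}(\Gamma_{j+1}^\top\Gamma_{j+1})\ge cn$. The case $j=0$ holds by assumption.

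Assume the claim for $j-1$. Lemma \ref{lem:step} applies at step $j$ with $M=cn$, so $\|P_{U_j}e_i\|^2\lesssim1/n$ and $\rho\ge c$. By \eqref{eq:cond}, the conditional mean of $XP_{V_j}$ given $\cG_j$ has bounded rank and operator norm $O(\sqrt n)$. Within each history class, at least half of the observations therefore satisfy $\|\Eb[P_{V_j}X_i\mid\cG_j]\|\le C$. Call these observations \emph{typical}.

For a typical $i$, the vector $(D_{ijkK})_{k<K}$ is conditionally Gaussian, with bounded mean and covariance between $cI$ and $CI$. So $i$ receives each label with conditional probability at least $c$. The random parts of $P_{V_j}X_i$ and $P_{V_j}X_{i'}$ have bounded dimension and cross-covariance $O(1/n)$. Their joint law is thus within $O(1/n)$ of the product law in total variation. Chebyshev's inequality completes the induction.

So (R3) holds with $M=cn$. The choice $s=n^{1/3}$ is admissible in Theorem \ref{thm:power}, and $\theta L^4\sqrt{s/q}\to0$. By Theorems \ref{thm:power} and \ref{thm:unknown}(b), $\tilde p_\sigma$ and $\tilde p^*$ tend to zero in probability.

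\paragraph{Step 3: the existing test.} Fix a small $\epsilon>0$ and condition on $\cG_J$. Let $N$ count the typical observations that have $\|P_{V_J}X_i\|\le C$ and a margin at step $J$ in $(0,\epsilon/n)$. By the Gaussian description in Step 2, each typical observation is counted with probability at least $c\epsilon/n$, and each pair with probability at most $C\epsilon^2/n^2$. Hence $\Pb(N\ge1\mid\cG_J)\ge c\epsilon-C\epsilon^2\ge c\epsilon/2$. On this event, choose such an observation $i$ and its constraint $a$ in an $\cH_J$-measurable way.

Now condition on $\cG_{J+1}$ and put $v=X^\top\PE^\perp b_a$, which is known and bounded. By \eqref{eq:margin}, $g_a(\PE^\perp X)$ equals $2\langle v,X_i\rangle$ plus a known bounded term. By \eqref{eq:cond}, the conditional mean of $X_i$ is
\[
P_{V_J}X_i+P_{V_J}^\perp\big(\mu_i+Z^\top P_{U_{J+1}}e_i\big).
\]
This is bounded, because Lemma \ref{lem:step} applies at $J+1$ with $M=cn$.

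Write $\PE b_a=\sum_kx_kw_k^{(J+1)}$ with $\sum_kx_k=0$. By \eqref{eq:Pb}, $\|x\|\ge c$. Since $X^\top b_a\in V_J$, Lemma \ref{lem:step}(b) gives $\|P_{V_J}^\perp v\|\ge c$. Thus $g_a(\PE^\perp X)$ is conditionally Gaussian, with bounded mean and with variance bounded away from zero.

The function $g(t)=g_a(X-t\PE X)$ is quadratic, and its leading coefficient is bounded in absolute value by a constant $C_2$. With conditional probability bounded away from zero, $g(1)\le-C_2-1$. In that case
\[
g(t)\le(1-t)g(0)+tg(1)+C_2t\le\epsilon/n-t\qquad\text{for all }t\in[0,1],
\]
so $t^*\le\epsilon/n$. This event has probability bounded away from zero. Since $T_\sigma\lesssim\sqrt n$ and $\|\mu\|_F\lesssim\sqrt n$, Proposition \ref{prop:block} with $r=C\epsilon/\sqrt n$ gives $\liminf\Pb(p_\sigma>\alpha)>0$. \qed

\end{document}
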